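\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ind}{\mathbf{1}}

\title{Robust Multiclass Linear Classification under Gaussian Marginals\\ via the Perceptron Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

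\begin{abstract}
Diakonikolas, Iakovidis and Ma proved that $k$-class linear classifiers on $\R^d$ can be agnostically learned under the Gaussian distribution to error $\widetilde O(k^{3/2}\sqrt{\opt})+\eps$, in polynomial time and from $d\,\poly(k/\eps)$ examples. We give a self-contained proof of about one page. The learner is a one-vs-one perceptron that starts at zero, updates at most one pair per example, and returns a random iterate. Its analysis consists of the classical mistake bound and two union bounds, and gives the smaller error $\widetilde O(k\sqrt{\opt})+\eps$. One more short lemma improves this to $\widetilde O(\sqrt{k\,\opt})+\eps$ for the same algorithm.
\end{abstract}

\section{Introduction}

Distinct vectors $w_1,\dots,w_k\in\R^d$, with $k\ge2$, define the $k$-multiclass linear classifier ($k$-MLC) $f(x)=\argmax_{i\in[k]}w_i\cdot x$. Linear programming learns such a classifier from clean examples. With adversarial labels and an arbitrary marginal, there is strong evidence of hardness already for two classes~\cite{Dan16}. The standard remedy is to fix the marginal.

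\begin{definition}[Agnostic Learning of MLCs under Gaussian Marginals]\label{def:problem}
The learner receives independent examples from a distribution $D$ on $\R^d\times[k]$ whose $x$-marginal is $\cN(0,I)$. It seeks a function $h:\R^d\to[k]$, not necessarily an MLC, for which $\err(h)=\pr_{(x,y)\sim D}[h(x)\ne y]$ is small. The benchmark $\opt$ is the infimum of $\err(f)$ over all $k$-MLCs $f$.
\end{definition}

For $k=2$, error $O(\opt)+\eps$ is attainable in polynomial time~\cite{ABL17}. For larger $k$, the algorithm of~\cite{DIKZ25} attains it in time $\poly(d)2^{\poly(k/\eps)}$. The first fully polynomial learner with a dimension-independent guarantee is due to Diakonikolas, Iakovidis and Ma. Their main positive result~\cite[Theorem~1.3]{DIM26} states that $m=d\,\poly(k/\eps)$ examples and $\poly(m)$ time suffice for error $\widetilde O(k^{3/2}\sqrt{\opt})+\eps$, with probability $99\%$. Diakonikolas, Kane and Ma~\cite[Theorem~1.6]{DKM26} later obtained $\widetilde O(k\,\opt)+\eps$ under every logconcave marginal, with $\poly(dk/\eps)$ examples and time. Up to logarithms, their error bound is stronger than those proved here. It rests on a much larger framework, which boosts weak partial learners built from recursive moment-based partitions of space.

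It is also shown in~\cite{DIM26} that the usual multiclass perceptron can need super-polynomially many updates, even on clean Gaussian data. One may therefore ask:
\begin{quote}
\emph{Does robust multiclass learning need more than the textbook perceptron argument?}
\end{quote}
For the guarantee of~\cite{DIM26} it does not, provided that the perceptron keeps one vector for each pair of labels. The following theorem implies their Theorem~1.3, with a factor $\sqrt k$ to spare.

\begin{theorem}[Robustness of the Pairwise Perceptron]\label{thm:main}
Let $\eps\in(0,1)$ and $T\ge Cdk^6/\eps^4$, where $C$ is a universal constant. In the setting of Definition~\ref{def:problem}, Algorithm~\ref{alg} uses $T$ examples and $O(kdT)$ arithmetic operations, and with probability at least $99\%$ its output satisfies
\[
\err(\widehat h)\le O\big(k\sqrt{\opt}\,\log^{1/4}(k/\opt)\big)+\eps .
\]
\end{theorem}

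Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:cone} sharpens one of its union bounds and saves another factor $\sqrt k$.

\begin{theorem}[Improved Dependence on the Number of Classes]\label{thm:sharp}
For $T\ge Cdk^4/\eps^4$, with probability at least $99\%$ the output of the same algorithm satisfies
\[
\err(\widehat h)\le O\big(\sqrt{k\,\opt}\,\log^{1/4}(k/\opt)\big)+\eps .
\]
\end{theorem}

In both theorems, confidence $1-\delta$ costs a factor $O(\log(2/\delta))$ in the sample size (Appendix~\ref{app}).

\paragraph{Comparison with the Original Proof.}
The proof in~\cite{DIM26} solves $\binom k2$ partial learning problems by projected gradient descent on the sphere, and shows that every step makes progress while the error is large. For this it needs a correlation inequality for the current mistake region, a positively correlated starting point, a step size, and an accurate estimate of each gradient. It then selects among the iterates and combines the pairwise guarantees through an error decomposition.

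We keep the pairwise hypothesis but bound only the total number of updates, which makes these steps unnecessary. A pointwise margin inequality takes the place of the correlation inequality, and the Gaussian estimates concern only the target and the noise, never the iterate. No empirical average has to concentrate. Since an example triggers at most one update, a corrupted label is charged once rather than $k-1$ times, which accounts for the gain in Theorem~\ref{thm:main}.

\paragraph{Sources of the Ideas.}
The ingredients are known, and our contribution is to show that they suffice. One-vs-one classification goes back at least to~\cite{KPD90} (see~\cite{Fur02}); using it to normalize each boundary separately in this problem is the idea of~\cite{DIM26}. Updating against a single offending label is standard for multiclass perceptrons~\cite{CS03}. Lemma~\ref{lem:mistake} is Novikoff's argument~\cite{Nov62} in its form for non-separable data~\cite{FS99,CCG04,MR13}, followed by the usual random-iterate conversion~\cite{HW95}. The closest analysis is that of Frei, Cao and Gu~\cite{FCG21}. They balance the mass of a band against the cost of the noise, as we do, to show that gradient descent on a convex surrogate learns a binary halfspace to error $\widetilde O(\sqrt{\opt})+\eps$. Lemma~\ref{lem:cone} adapts Nazarov's argument for the Gaussian surface area of polytopes~\cite{Naz03,CCK17}. We prove what we need from these works.

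\paragraph{Preliminaries and Notation.}
We use $[k]=\{1,\dots,k\}$, the Euclidean norm $\|\cdot\|$, and natural logarithms. Ties in an $\argmax$ go to the smallest index. A positive power of $\eta$ times a power of $\log(k/\eta)$ is read as $0$ at $\eta=0$. The density $\phi$ of $t\sim\cN(0,1)$ satisfies $\phi\le1/\sqrt{2\pi}<1/2$ and $\E[t\,\Ind\{t>R\}]=\phi(R)$.

\section{The Pairwise Perceptron: Proof of Theorem~\ref{thm:main}}\label{sec:main}

\paragraph{Pairwise Classifiers and the Algorithm.}
Up to normalization, our hypotheses are the pseudo MLCs of~\cite{DIM26}.

\begin{definition}[Pairwise Classifier]
A \emph{pairwise array} is a family $W=(w_{ij})_{i\ne j\in[k]}$ of vectors in $\R^d$ with $w_{ji}=-w_{ij}$. Its classifier is $h_W(x)=\argmax_{i}|\{j\ne i: w_{ij}\cdot x>0\}|$. Arrays carry the inner product $\langle U,W\rangle=\sum_{i<j}u_{ij}\cdot w_{ij}$ and the associated norm.
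\end{definition}

\begin{algorithm}[ht]
\caption{\textsc{Pairwise Perceptron}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} examples from $D$ and a number of rounds $T$
\State $W\gets0$
\For{$t=1,\dots,T$}
  \State Draw a fresh example $(x,y)\sim D$
  \If{$w_{yj}\cdot x\le0$ for some $j\ne y$}
    \State For the smallest such $j$, update $w_{yj}\gets w_{yj}+x$ and $w_{jy}\gets w_{jy}-x$
  \EndIf
\EndFor
\State \Return $\widehat h=h_W$ for the array $W$ held at the start of a uniformly random round
\end{algorithmic}
\end{algorithm}

A round takes $O(kd)$ operations. The random round can be drawn in advance, so only one copy of $W$ has to be saved.

\paragraph{Counting the Updates.}
Fix any $k$-MLC $f^*$, with weights $w_1^*,\dots,w_k^*$ and error $\eta=\err(f^*)$. Its unit normals $u_{ij}=(w_i^*-w_j^*)/\|w_i^*-w_j^*\|$ form a pairwise array $U$ with $\|U\|\le k$. Define
\[
a(x)=\min_{j\ne f^*(x)}u_{f^*(x)\,j}\cdot x,\qquad
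b(x)=\max_{i\ne j}u_{ij}\cdot x,\qquad
\nu=\E\big[b(x)\Ind\{y\ne f^*(x)\}\big].
\]
The margin $a(x)$ is nonnegative by the definition of $f^*$. By antisymmetry, $|u_{ij}\cdot x|\le b(x)$ for all $i\ne j$.

\begin{lemma}[Mistake Bound]\label{lem:mistake}
For every $\gamma>0$,
\[
\E[\err(\widehat h)]\le\eta+\pr[a(x)<\gamma]+\frac{\nu+k\sqrt{d/T}}{\gamma}.
\]
\end{lemma}

\begin{proof}
Let $p$ be the expected fraction of rounds with an update. In a round without one, $y$ beats every other label, so $h_W(x)=y$. Each example is independent of the array held at the start of its round, and therefore $\E[\err(\widehat h)]\le p$.

An update changes $\|W\|^2$ by $2w_{yj}\cdot x+\|x\|^2\le\|x\|^2$. Hence the final array $W_T$ has $\E\|W_T\|^2\le dT$, and Cauchy--Schwarz gives $\E\langle U,W_T\rangle\le k\sqrt{dT}$.

An update changes $\langle U,W\rangle$ by $u_{yj}\cdot x$. This is at least $a(x)\ge0$ if $y=f^*(x)$, and at least $-b(x)$ otherwise. So in every round, with or without an update, the change in $\langle U,W\rangle$ is at least
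\[
\gamma\,\Ind\{\text{update}\}-\gamma\,\Ind\{a(x)<\gamma\}-(\gamma+b(x))\,\Ind\{y\ne f^*(x)\}.
\]
Summing over the rounds and taking expectations,
\[
T\big(\gamma p-\gamma\pr[a(x)<\gamma]-\gamma\eta-\nu\big)\le\E\langle U,W_T\rangle\le k\sqrt{dT}.
\]
Divide by $\gamma T$.
\end{proof}

\paragraph{Two Union Bounds.}
It remains to estimate the margin term and the noise term.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $u_{ij}\cdot x$ is a standard normal variable. If $a(x)<\gamma$, then one of these variables lies in $[0,\gamma)$. Thus, with $A=k^2$,
\begin{equation}\label{eq:band}
\pr[a(x)<\gamma]\le A\gamma\qquad\text{for all }\gamma>0.
\end{equation}
Next, $b(x)\le R+\sum_{i\ne j}(u_{ij}\cdot x)\Ind\{u_{ij}\cdot x>R\}$ for every $R\ge0$. If $\eta>0$, take $R=\sqrt{2\log(k^2/\eta)}$ to get
\[
\nu\le R\eta+k^2\phi(R)\le(R+\tfrac12)\,\eta\le3\eta\sqrt{\log(k/\eta)}.
\]
If $\eta=0$, then $\nu=0$. Now apply Lemma~\ref{lem:mistake} with $\gamma^2=(\nu+k\sqrt{d/T})/A$:
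\begin{equation}\label{eq:final}
\E[\err(\widehat h)]\le\eta+2\sqrt{A\big(\nu+k\sqrt{d/T}\big)}
\le5\sqrt{A\eta}\,\log^{1/4}(k/\eta)+2\Big(\frac{A^2k^2d}{T}\Big)^{1/4}.
\end{equation}
The algorithm does not depend on $f^*$, so by continuity \eqref{eq:final} holds with $\eta=\opt$. For $T\ge200^4A^2k^2d/\eps^4$ the last term is at most $\eps/100$. Markov's inequality then gives, with probability at least $99\%$,
\[
\err(\widehat h)\le500\sqrt{A\,\opt}\,\log^{1/4}(k/\opt)+\eps .\qedhere
\]
\end{proof}

This is consistent with the perceptron lower bound of~\cite{DIM26}. That bound concerns an algorithm with one vector per class, for which the differences $w_i-w_j$ can be forced to have very different lengths. In the array $U$ every boundary has a unit normal.

\section{Sharper Margins via Conic Geometry: Proof of Theorem~\ref{thm:sharp}}\label{sec:cone}

The bound \eqref{eq:band} pays for an entire band around each hyperplane. Only the part near an actual facet of a class matters, and for a cone the total mass of these parts has a bound independent of the number of facets.

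\begin{lemma}[Inner Boundary Layer of a Cone]\label{lem:cone}
For any unit vectors $v_1,\dots,v_n\in\R^d$ and any $\gamma>0$,
\[
\pr_{x\sim\cN(0,I)}\Big[0\le\min_{j}v_j\cdot x\le\gamma\Big]\le\gamma .
\]
\end{lemma}

\begin{proof}
Delete repeated vectors, so that $v_l\cdot v_j<1$ for $l\ne j$. Put $t_j=v_j\cdot x$ and $z_j=x-t_jv_j$. Let $F_j$ be the event that $v_l\cdot z_j\ge0$ for all $l\ne j$. It depends only on $z_j$, so it is independent of $t_j$. We use twice the identity
\[
t_l-t_j=v_l\cdot z_j-(1-v_l\cdot v_j)\,t_j .
\]
First, on $F_j\cap\{t_j<0\}$ it gives $t_l>t_j$ for all $l\ne j$. These $n$ events are therefore disjoint, and $\sum_j\pr[F_j]\le2$. Second, if $t_j=\min_l t_l\ge0$, it shows that $F_j$ occurs. The probability in the lemma is thus at most $\sum_j\pr[F_j]\pr[0\le t_j\le\gamma]\le2\cdot\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $f^*(x)=i$ and $a(x)<\gamma$, then $0\le\min_{j\ne i}u_{ij}\cdot x\le\gamma$. Applying Lemma~\ref{lem:cone} to each of the $k$ classes gives \eqref{eq:band} with $A=k$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
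\end{proof}

\section{Conclusions and Limitations}

With one vector for each pair of labels, the perceptron is a fully polynomial robust learner for multiclass linear classifiers under Gaussian marginals. Its only parameter is the number of rounds; the margin $\gamma$ appears in the analysis alone. Like the learner of~\cite{DIM26}, it is improper. The square root of $\opt$ comes from balancing $A\gamma$ against $\nu/\gamma$. The argument therefore does not reach the near-linear bound of~\cite{DKM26}, nor the separate localization results of~\cite[Theorem~1.4]{DIM26} for three classes and for regular classifiers.

\appendix
\section*{Supplementary Material}

The proofs above are complete. Appendix~\ref{app} records two routine extensions: the version with confidence $1-\delta$ stated in the appendix of~\cite{DIM26}, and the case of repeated weight vectors.

\section{Confidence and Degenerate Classifiers}\label{app}

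\paragraph{Arbitrary Confidence.}
Let $A=k^2$ for Theorem~\ref{thm:main} and $A=k$ for Theorem~\ref{thm:sharp}. Put $B=5\sqrt{A\,\opt}\,\log^{1/4}(k/\opt)$ and $T=\lceil8^4A^2k^2d/\eps^4\rceil$. By \eqref{eq:final} and Markov's inequality, one run has error at most $2B+\eps/2$ with probability at least $1/2$. Among $r=\lceil\log_2(2/\delta)\rceil$ independent runs, some run achieves this except with probability $\delta/2$.

Take as candidates these $r$ outputs and the $k$ constant functions. Return the candidate with the fewest mistakes on $\lceil8\eps^{-2}\log(4(r+k)/\delta)\rceil$ fresh examples. By Hoeffding's inequality, all empirical errors are within $\eps/4$ of the true errors except with probability $\delta/2$. The returned hypothesis therefore has error at most $2B+\eps$ with probability at least $1-\delta$. The procedure uses $O(T\log(2/\delta))$ examples and polynomial time.

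\paragraph{Repeated Weight Vectors.}
We took the weights of an MLC to be distinct, so that its $\argmax$ is unique almost everywhere. The procedure just described keeps its guarantee if repetitions are allowed in the definition of $\opt$, with ties going to the smallest index.

Indeed, if all weights coincide, then the classifier is constant and is itself a candidate. Otherwise choose two different weights $v$ and $v'$. Keep the first occurrence of each weight, and move the later occurrences to distinct new points of the open segment between $v$ and $v'$. The moved labels were never predicted before. Their scores are now strictly below $\max\{v\cdot x,v'\cdot x\}$ for almost every $x$. So the new classifier has distinct weights and the same error.

\end{document}
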